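\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{On the simultaneous attainment of the Cramer--Rao and Wasserstein--Cramer--Rao lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cramer--Rao inequality limits the accuracy of an estimator, and its Wasserstein analogue limits the robustness of an estimator against additive noise.
We ask in which models a single estimator can attain both lower bounds, at least asymptotically, and call such models doubly efficient.
For smooth positive densities on $\R^d$, we prove that a doubly efficient model is Gaussian along every vector field that annihilates its exponential curvature.
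This settles the question in every dimension for two large classes of models.
An exponential family is doubly efficient if and only if, up to an independent factor free of the parameter, it is a normal linear model built from a Jordan algebra.
A model with an unknown location, scale or noise level, and any finite number of shape parameters, is doubly efficient only if it is normal, and we determine which normal models occur.
The main tool is a Liouville theorem: a finite-dimensional space of smooth functions on $\R^d$ that is closed under $(u,v)\mapsto\nabla u\cdot\nabla v$ consists of polynomials of degree at most two.
\end{abstract}

\section{Introduction}\label{introduction}

The attainment of the Cramer--Rao lower bound is well understood.
Exact attainment characterizes exponential families \cite{Wijsman}, and the maximum likelihood estimator (MLE) attains the bound asymptotically in regular models \cite{vV}.
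The departure of a model from an exponential family is measured by its exponential curvature \cite{AN,Efron}.

Li and Zhao \cite{LZ} constructed a parallel theory from the Wasserstein geometry.
Their Wasserstein--Cramer--Rao inequality bounds the Wasserstein variance, which measures how strongly an estimator reacts to additive noise \cite{AM2}.
Nishimori and Matsuda \cite{NM} characterized its exact attainment in one-parameter models, and proved that the Wasserstein estimator attains it asymptotically in location-scale families.
Garc\'ia Trillos, Jaffe and Sen \cite{GJS} characterized exact attainment in multi-parameter models through what they call transport families, and gave general asymptotically efficient estimators.

The two bounds are usually attained by different estimators.
Nishimori and Matsuda \cite{NM} illustrated this with the Laplace distribution, and posed the problem of comparing the two efficiencies beyond location-scale families.
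Amari and Matsuda \cite{AM1,AM2} had shown that, within location-scale and elliptical families, there is no conflict when the shape is Gaussian.
Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS} described the Pareto front between the two variances by a family of partial differential equations, which is to be solved for each model.

Here we study which models have no trade-off at all, so that the Pareto front is a single point.
Section~\ref{review} recalls the two inequalities and reduces their simultaneous attainment to a condition on score functions, which we call double efficiency.
Section~\ref{general} proves the main result (Theorem~\ref{th_main}): the flat directions of a doubly efficient model come from an independent Gaussian factor with a Jordan algebra structure.
Section~\ref{exponential} classifies the doubly efficient exponential families, and with them all models in which both bounds are attained in finite samples.
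They turn out to be essentially the normal models that Seely \cite{Seely} and Jensen \cite{Jensen} reached from other questions.
Section~\ref{location-scale} classifies the doubly efficient models that contain a location, scale or noise parameter, with arbitrary additional shape parameters.
Normality, symmetry and independence of coordinates are not assumed in any of these results.
We do not classify models without flat directions, and we show that they need not be Gaussian.

\section{Fisher and Wasserstein efficiency}\label{review}

Let $p(x;\theta)$ be a density on $\R^d$, where $\theta$ ranges over a connected open set $\Theta\subset\R^k$.
We write $\partial_i=\partial/\partial\theta_i$, $\ell=\log p$ and $s_i=\partial_i\ell$.
The symbols $\nabla$, $\nabla^2$ (Hessian) and $\Delta$ refer to $x$.
Put
\begin{align*}
	L_\theta u=\frac{1}{p}\nabla\cdot(p\nabla u)=\Delta u+\nabla\ell\cdot\nabla u,
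	\qquad \Gamma(u,v)=\nabla u\cdot\nabla v .
\end{align*}
The Wasserstein score function $\Phi_i$ of \cite{LZ} solves the continuity equation $\partial_ip+\nabla\cdot(p\nabla\Phi_i)=0$ and is centered:
\begin{align}\label{Wscore}
	L_\theta\Phi_i=-s_i,\qquad \E_\theta[\Phi_i]=0 .
\end{align}
The Fisher and Wasserstein information matrices of one observation are
\begin{align*}
	G_F(\theta)_{ij}=\E_\theta[s_is_j],\qquad G_W(\theta)_{ij}=\E_\theta[\Gamma(\Phi_i,\Phi_j)] .
\end{align*}

All models in this paper are \emph{regular} in the following sense.
The density is positive and $C^\infty$ on $\R^d\times\Theta$ and has finite second moments.
The scores $s_i$ have mean zero, and $G_F$ is finite and positive definite.
Equation \eqref{Wscore} has solutions that are smooth in $x$, with $G_W$ finite.
Then $G_W$ is positive definite by \eqref{Wscore}, and the solutions are unique by the next lemma.

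\begin{lemma}\label{lem_parts}
	Let $Y$ be a smooth vector field with $\E_\theta\|Y\|<\infty$.
	If $\nabla\cdot(pY)$ is integrable or nonnegative, then its integral is zero.
	If $u$ is smooth, $L_\theta u=0$ and $\E_\theta\|\nabla u\|<\infty$, then $u$ is constant.
\end{lemma}
\begin{proof}
	Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals one near the origin.
	Then $\int\chi(x/R)\,\nabla\cdot(pY)\,{\rm d}x=O(1/R)$, and the first claim follows from dominated convergence or Fatou's lemma.
	For the second claim, take $Y=\arctan(u)\nabla u$, for which $\nabla\cdot(pY)=p\|\nabla u\|^2/(1+u^2)$.
\end{proof}

Let $x_1,\dots,x_n$ be independent observations.
By an estimator we mean a locally Lipschitz statistic $a(x_1,\dots,x_n)$ with finite variance and finite Wasserstein variance
\begin{align*}
	\Var^{\rm W}_\theta(a)_{ij}=\sum_{t=1}^n\E_\theta[\nabla_{x_t}a_i\cdot\nabla_{x_t}a_j],
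\end{align*}
whose mean can be differentiated in the two usual ways:
\begin{align}\label{deriv}
	D_{ij}:=\partial_i\E_\theta[a_j]=\sum_{t=1}^n\E_\theta[s_i(x_t)a_j]
	=\sum_{t=1}^n\E_\theta[\nabla\Phi_i(x_t)\cdot\nabla_{x_t}a_j] .
\end{align}
Consider the residuals
\begin{align}\label{residual}
	r_F=a-\E_\theta[a]-\frac1nD^\top G_F^{-1}\sum_{t=1}^ns(x_t),\qquad
	r_W=a-\frac1nD^\top G_W^{-1}\sum_{t=1}^n\Phi(x_t).
\end{align}
Expanding their variances with \eqref{deriv} gives the Cramer--Rao and Wasserstein--Cramer--Rao inequalities:
\begin{align}
	n\Var_\theta(a)-D^\top G_F^{-1}D&=n\Var_\theta(r_F)\succeq0,\label{CR}\\
	n\Var^{\rm W}_\theta(a)-D^\top G_W^{-1}D&=n\Var^{\rm W}_\theta(r_W)\succeq0.\label{WCR}
\end{align}

Let
\begin{align*}
	V_\theta=\spn\{1,s_1(\cdot;\theta),\dots,s_k(\cdot;\theta)\}.
\end{align*}
We call the model \emph{doubly efficient at $\theta$} if the equivalent conditions below hold, and \emph{doubly efficient} if they hold at every $\theta$.

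\begin{lemma}\label{lem_equiv}
	For each $\theta$, the following are equivalent.
	\begin{enumerate}
		\item[(a)] $G_F^{-1}s=G_W^{-1}\Phi$.
		\item[(b)] $\spn\{1,\Phi_1,\dots,\Phi_k\}=V_\theta$.
		\item[(c)] $L_\theta V_\theta\subset V_\theta$ and $\E_\theta\|\nabla s_i\|^2<\infty$ for all $i$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Clearly (a) implies (b), and (b) implies (c) by \eqref{Wscore}.
	Assume (c).
	By Lemma~\ref{lem_parts}, $L_\theta$ maps $\spn\{s_1,\dots,s_k\}$ injectively into itself, and hence onto itself.
	Thus \eqref{Wscore} has a solution in this space, and uniqueness gives $\Phi=Cs$ for a matrix $C$.
	Lemma~\ref{lem_parts} with $Y=\Phi_i\nabla\Phi_j$ gives $G_W=\E_\theta[\Phi s^\top]=CG_F$, which is (a).
\end{proof}

The name is justified by the next proposition, in which asymptotic attainment is understood as in \cite{NM}.

\begin{proposition}\label{prop_necessary}
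	Fix $\theta$.
	Suppose that there are $\R^k$-valued estimators $a^{(n)}$ for which $D$ converges to a nonsingular matrix and the left-hand sides of \eqref{CR} and \eqref{WCR} both tend to zero as $n\to\infty$.
	Then the model is doubly efficient at $\theta$.
\end{proposition}
\begin{proof}
	Let $Y$ be a smooth compactly supported vector field, and put $h=-\nabla\cdot(pY)/p$, which has mean zero.
	Integration by parts gives
	\begin{align*}
		\E_\theta\Big[a^{(n)}\sum_th(x_t)\Big]=\E_\theta\Big[\sum_t(Y(x_t)\cdot\nabla_{x_t})a^{(n)}\Big].
	\end{align*}
	Substitute the first decomposition in \eqref{residual} on the left and the second on the right.
	Since $n\Var_\theta(r_F)\to0$ and $n\Var^{\rm W}_\theta(r_W)\to0$, the residuals contribute $o(1)$ by the Cauchy--Schwarz inequality.
	Also $\E_\theta[sh]=\E_\theta[(Y\cdot\nabla)s]$.
	Passing to the limit and cancelling the nonsingular matrix, we obtain
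	\begin{align*}
		G_F^{-1}\E_\theta[(Y\cdot\nabla)s]=G_W^{-1}\E_\theta[(Y\cdot\nabla)\Phi].
	\end{align*}
	As $Y$ is arbitrary, $G_F^{-1}s-G_W^{-1}\Phi$ is constant in $x$.
	Its mean is zero.
\end{proof}

Conversely, in a doubly efficient model the likelihood equation $\sum_ts(x_t;\theta)=0$ and the equation $\sum_t\Phi(x_t;\theta)=0$ for the Wasserstein estimator have the same roots for every sample.
The common influence function in (a) has variance $G_F^{-1}$ and Wasserstein variance $G_W^{-1}$.
See \cite{vV} and \cite{JYGS} for the corresponding limit theorems for Z-estimators, which we do not need below.

\section{Double efficiency in general models}\label{general}

We first describe the models that will appear in the answer.
A linear space $J$ of symmetric matrices is a \emph{Jordan algebra} if $BB'+B'B\in J$ for all $B,B'\in J$.
It contains all positive powers of its elements.
If it contains the identity, then it also contains the inverses of its invertible elements.

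After a rigid motion of $\R^d$, write $x=(y,z,w)\in\R^{d_1}\times\R^{d_2}\times\R^{d_3}$, where any of the dimensions may be zero.
Fix a Jordan algebra $J$ of $d_1\times d_1$ matrices containing the identity, a subspace $M\subset\R^{d_1}$ with $JM\subset M$, a positive definite $d_2\times d_2$ matrix $\Sigma_0$, and a smooth positive density $g$ on $\R^{d_3}$.
Let $y,z,w$ be independent with
\begin{align}\label{JN}
	y\sim{\rm N}(\mu,\Sigma),\qquad z\sim{\rm N}(\nu,\Sigma_0),\qquad w\sim g,
\end{align}
where the parameters are $\mu\in M$, positive definite $\Sigma\in J$, and $\nu\in\R^{d_2}$.
We call \eqref{JN} a \emph{Jordan normal family}.
It is an exponential family with natural parameters $\Sigma^{-1}\in J$, $\Sigma^{-1}\mu\in M$ and $\Sigma_0^{-1}\nu$.
Its sufficient statistics and the constants span the space
\begin{align}\label{JNspace}
	\{y^\top By+b^\top y+c^\top z+c_0: B\in J,\ b\in M,\ c\in\R^{d_2},\ c_0\in\R\}.
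\end{align}
The models for $y$ are known from the theory of complete sufficient statistics for variance components \cite{Seely}, and of hypotheses that are linear in both the covariance and its inverse \cite{Jensen}.

The analytic core of the paper is the following Liouville theorem.

\begin{theorem}\label{th_liouville}
	Let $V\subset C^\infty(\R^d)$ be a finite-dimensional space that contains the constants and satisfies $\Gamma(V,V)\subset V$.
	Then every element of $V$ is a polynomial of degree at most two.
\end{theorem}
\begin{proof}
	Since $V$ is finite-dimensional, it is closed under pointwise limits, and pointwise convergence in $V$ implies convergence in every seminorm on $V$.
	We may assume that $V$ contains a nonconstant function.

	\emph{Step 1: every $u\in V$ has a bounded Hessian.}
	The Hamilton--Jacobi equation
	\begin{align}\label{HJ}
		\frac{{\rm d}}{{\rm d}t}u_t=-\frac12\Gamma(u_t,u_t),\qquad u_0=u,
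	\end{align}
	is an ordinary differential equation in $V$.
	Hence it has a solution on an open interval $\mathcal I\ni0$.
	Fix $x$, and put $x(t)=x+t\nabla u(x)$ and $\delta(t)=\nabla u_t(x(t))-\nabla u(x)$.
	Then $\delta'(t)=-\nabla^2u_t(x(t))\delta(t)$ and $\delta(0)=0$.
	Thus
	\begin{align}\label{char}
		\nabla u_t(x+t\nabla u(x))=\nabla u(x),\qquad x\in\R^d,\ t\in\mathcal I .
	\end{align}
	Differentiating in $x$ gives $\nabla^2u_t(x(t))(I+t\nabla^2u(x))=\nabla^2u(x)$.
	A vector in the kernel of $I+t\nabla^2u(x)$ is therefore in the kernel of $\nabla^2u(x)$, and so it is zero.
	Hence
	\begin{align}\label{invertible}
		I+t\nabla^2u(x)\ \text{is invertible for all }x\in\R^d,\ t\in\mathcal I .
	\end{align}
	If $(-\varepsilon,\varepsilon)\subset\mathcal I$, then all eigenvalues of $\nabla^2u(x)$ lie in $[-1/\varepsilon,1/\varepsilon]$.

	\emph{Step 2: every bounded $u\in V$ is constant.}
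	For any $u\in V$, the flow $\varphi_t$ of $\nabla u$ exists for all $t\in\R$ by Step 1.
	For $f\in V$ we have $\frac{{\rm d}}{{\rm d}t}f\circ\varphi_t=\Gamma(u,f)\circ\varphi_t$.
	Applied to a basis of $V$, this is a linear system with constant coefficients, so
	\begin{align}\label{flow}
		f\circ\varphi_t=\exp(t\Gamma(u,\cdot))f\in V .
	\end{align}
	In particular, $t\mapsto u(\varphi_t(x))$ is an exponential polynomial.
	If it is bounded on $\R$, then it is a trigonometric sum, and hence almost periodic.
	It is also nondecreasing, so it is constant.
	Its derivative at $t=0$ is $\|\nabla u(x)\|^2$, which proves the claim.

	\emph{Step 3: there is a nonconstant $e\in V$ with $\Gamma(e,e)=\alpha e+\beta$ for some $\alpha,\beta\in\R$.}
	This is the existence of an idempotent or nilpotent in a real algebra \cite{KY}, and we recall the proof.
	The map $Q(u)=\Gamma(u,u)$ is well defined on the quotient $V/\R$ by the constants.
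	If this quotient is one-dimensional, or if $Q$ has a nontrivial zero, there is nothing to prove.
	Otherwise $Q/\|Q\|$ is an even map of a Euclidean unit sphere in $V/\R$ to itself, so it has even degree.
	It is therefore not homotopic to the antipodal map, and must have a fixed point.

	\emph{Step 4: $V$ contains a nonzero linear function or the squared distance to a proper affine subspace.}
	If $\alpha=0$, then $e-\beta t/2$ solves \eqref{HJ} on $\mathcal I=\R$.
	By \eqref{invertible}, $\nabla^2e=0$, so $e$ is affine.

	If $\alpha\neq0$, we replace $e$ by $(2/\alpha)(e+\beta/\alpha)$, so that $\|\nabla e\|^2=2e$.
	Then $e/(1+t)$ solves \eqref{HJ} on $\mathcal I=(-1,\infty)$.
	By \eqref{invertible} the function $e$ is convex, and \eqref{char} becomes
	\begin{align}\label{char2}
		\nabla e(x+t\nabla e(x))=(1+t)\nabla e(x),\qquad t>-1 .
	\end{align}
	Letting $t\downarrow-1$, we see that $\pi(x)=x-\nabla e(x)$ is a smooth retraction of $\R^d$ onto the closed convex set $Z=\{\nabla e=0\}$.
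	The image of a smooth map $\pi:\R^d\to\R^d$ with $\pi\circ\pi=\pi$ is a submanifold without boundary \cite[Chapter~5]{BJ}.
	A convex set has the same dimension as its affine hull.
	Thus $Z$ is both open and closed in its affine hull, and so it is an affine subspace.

	Differentiating $\|\nabla e\|^2=2e$ gives $(\nabla^2e)\nabla e=\nabla e$.
	Evaluate this at $x+t\nabla e(x)$, use \eqref{char2}, divide by $1+t$, and let $t\downarrow-1$.
	The result is $\nabla^2e(\pi(x))\nabla e(x)=\nabla e(x)$.
	The symmetric matrix $\nabla^2e(\pi(x))$ annihilates the directions of $Z$, so $\nabla e(x)$ is orthogonal to $Z$.
	Hence $\pi$ is the orthogonal projection onto $Z$, and $e=\frac12\|\nabla e\|^2=\frac12\operatorname{dist}(\cdot,Z)^2$.

	\emph{Step 5: induction on $d$.}
	The case $d=0$ is trivial.
	Suppose first that $V$ contains a squared distance.
	After a rigid motion, $x=(y,z)$ with $\dim y\geq1$ and $\|y\|^2/2\in V$.
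	Let $u\in V$, and write its Taylor expansion in $y$ as
	\begin{align}\label{taylor}
		u(y,z)=a(z)+b(z)^\top y+y^\top B(z)y+R(y,z),
	\end{align}
	where $R=O(\|y\|^3)$ for each $z$.
	By \eqref{flow}, $u(cy,z)\in V$ for all $c>0$.
	Taking the terms of order $1$, $c$ and $c^2$ successively as $c\to0$, we find that all four terms in \eqref{taylor} lie in $V$.
	The functions $R_c(y,z)=c^{-2}R(cy,z)\in V$ tend to zero pointwise.
	The seminorm $\sup_x\|\nabla_y^2R_c\|$ is finite by Step 1 and does not depend on $c$.
	Hence it is zero, and $R=0$.
	Boundedness of $\nabla_z\nabla_yu$ now shows that $B$ is constant, and boundedness of $\nabla_z^2u$ shows that $b$ is affine.
	The elements of $V$ that do not depend on $y$ satisfy the hypothesis in a lower dimension, so $a$ has degree at most two.

	Suppose next that $V$ contains a nonzero linear function.
	Choose orthonormal coordinates $x=(y,z)$ such that the linear functions in $V$ are exactly those of $y$.
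	Then $V$ is closed under each $\partial/\partial y_i=\Gamma(y_i,\cdot)$.
	For $u\in V$, the entries of $\nabla_y^2u$ are bounded elements of $V$, and so they are constant by Step 2.
	Thus \eqref{taylor} holds with $R=0$ and constant $B$, and $b$ is affine as before.
	Since $\partial u/\partial y_i$ is an affine element of $V$, it does not depend on $z$.
	Hence $b$ is constant, and $u=a(z)+q(y)$ with $q$ of degree at most two.
	For two such functions, $\Gamma(u,\tilde u)(0,z)=\Gamma(a,\tilde a)(z)+{\rm const}$.
	The restrictions $a=u(0,\cdot)$ therefore satisfy the hypothesis in a lower dimension, and they have degree at most two.
\end{proof}

For $\dim V=2$, Theorem~\ref{th_liouville} is a case of the known description of transnormal functions \cite{Wang}.
Ocone \cite{Ocone} obtained the same conclusion for the functions in a finite-dimensional estimation algebra of nonlinear filtering.
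There a whole Lie algebra of differential operators is assumed to be finite-dimensional, which is not available here.
The relation between Jordan algebras and quadratic forms closed under $\Gamma$ also appears in \cite{MR}.
Once the operator $L$ is added, the density is determined as well.

\begin{theorem}\label{th_splitting}
	Let $p=e^{\ell}$ be a smooth positive probability density on $\R^d$, and let $L=\Delta+\nabla\ell\cdot\nabla$.
	Let $V\subset C^\infty(\R^d)$ be a finite-dimensional space containing the constants.
	Then $\Gamma(V,V)\subset V$ and $LV\subset V$ if and only if $p$ belongs to a Jordan normal family whose space \eqref{JNspace} is $V$.
\end{theorem}
\begin{proof}
	Assume the two inclusions.
	By Theorem~\ref{th_liouville}, the Hessians of the elements of $V$ are constant.
	They form a Jordan algebra $J$, since $\nabla^2\Gamma(u,v)=\nabla^2u\nabla^2v+\nabla^2v\nabla^2u$.
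	Let $B_0\in J$ be the sum of the squares of a basis of $J$, and let $P$ be the orthogonal projection onto its range.
	Then $P$ is a polynomial in $B_0$ without constant term, so $P\in J$.
	Every element of $J$ vanishes on $\ker P$.

	Write $x=(y,x')\in\operatorname{range}P\times\ker P$.
	An element of $V$ with Hessian $P$ has the form $u=\frac12\|y-m\|^2+c^\top x'+c_0$, and $\Gamma(u,u)=\|y-m\|^2+\|c\|^2$.
	After moving $m$ to the origin, we have $\|y\|^2/2\in V$.
	Hence $V$ is invariant under $y\cdot\nabla_y$, and it is the sum of its homogeneous parts of degrees $2$, $1$ and $0$ in $y$.
	These are $\{y^\top By:B\in J\}$, $\{b^\top y:b\in M\}$ for a subspace $M$, and a space of affine functions of $x'$.
	Choose orthonormal coordinates $x'=(z,w)$ so that the last space consists of all affine functions of $z$.
	Then $V$ is \eqref{JNspace}, and $\Gamma(y^\top By,b^\top y)=2(Bb)^\top y$ shows that $JM\subset M$.

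	The function $y\cdot\nabla_y\ell=L(\|y\|^2/2)-d_1$ lies in $V$ and vanishes at $y=0$.
	It therefore equals $-y^\top Ky+b^\top y$ with $K\in J$ and $b\in M$.
	Integrating along rays in $y$ gives
	\begin{align*}
		\ell(y,z,w)=-\frac12y^\top Ky+b^\top y+\ell(0,z,w).
	\end{align*}
	Next, $\partial\ell/\partial z_i=Lz_i$ lies in $V$ and does not depend on $y$, so it is an affine function of $z$ alone.
	Thus $\ell(0,z,w)$ is the sum of a polynomial in $z$ of degree at most two and a function of $w$.
	Since $p$ is integrable, the quadratic parts of $\ell$ in $y$ and in $z$ are negative definite.
	This is \eqref{JN} with $\Sigma=K^{-1}\in J$ and $\mu=K^{-1}b\in M$.

	Conversely, \eqref{JNspace} is closed under $\Gamma$ by the formulas above.
	Under \eqref{JN}, we have $\ell=f+\log g(w)$ with $f\in V$.
	Hence $Lu=\Delta u+\Gamma(f,u)\in V$ for all $u\in V$.
\end{proof}

We return to statistical models.
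Double efficiency makes $V_\theta$ invariant under $L_\theta$, but in general $V_\theta$ is not closed under $\Gamma$.
We now identify a subspace that has both properties.

Let $\mathcal V$ be the set of $F\in C^\infty(\R^d\times\Theta)$ such that $F(\cdot;\theta)\in V_\theta$ for every $\theta$.
The functions $1,s_1,\dots,s_k$ are linearly independent, so locally in $\theta$ the coefficients of $F$ can be recovered from its values at $k+1$ fixed points.
This has two consequences.
First, the elements of $\mathcal V$ are exactly the functions
\begin{align*}
	F=\xi\ell+c,
\end{align*}
where $\xi=\sum_i\xi^i(\theta)\partial_i$ is a smooth vector field and $c$ is a smooth function on $\Theta$.
Second, for any smooth $F$,
\begin{align}\label{closed}
	\{\theta:F(\cdot;\theta)\in V_\theta\}\ \text{is closed in }\Theta .
\end{align}

We call $F\in\mathcal V$ a \emph{flat score} if $\partial_jF\in\mathcal V$ for all $j$.
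For $F=\xi\ell+c$, this means that $\sum_i\xi^i\partial_i\partial_j\ell\in V_\theta$ for all $j$ and $\theta$.
In other words, $\xi$ lies in the kernel of the exponential curvature tensor of the model \cite{AN}.
Let $\mathcal N$ be the set of flat scores, and put
\begin{align*}
	N_\theta=\{F(\cdot;\theta):F\in\mathcal N\}\subset V_\theta .
\end{align*}

\begin{theorem}\label{th_main}
	Suppose that the model is doubly efficient on a dense subset of $\Theta$.
	Then, for every $\theta$, the density $p(\cdot;\theta)$ belongs to a Jordan normal family whose space \eqref{JNspace} is $N_\theta$.
	In particular, the flat scores are polynomials of degree at most two in an orthogonal component of $x$ that is normally distributed and independent of the complementary component.
\end{theorem}
\begin{proof}
	Write $(LF)(\cdot;\theta)=L_\theta F(\cdot;\theta)$.
	Lemma~\ref{lem_equiv} and \eqref{closed} give $L\mathcal V\subset\mathcal V$.
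	Put
	\begin{align}\label{potential}
		U=\Delta\ell+\frac12\|\nabla\ell\|^2 .
	\end{align}
	For every smooth vector field $\zeta$ on $\Theta$,
	\begin{align}\label{dU}
		\zeta U=L(\zeta\ell)\in\mathcal V .
	\end{align}

	Fix $F=\xi\ell+c\in\mathcal N$.
	For any $\zeta\ell+c'\in\mathcal V$, we have $\xi(\zeta\ell+c')=\zeta F-\zeta c+[\xi,\zeta]\ell+\xi c'\in\mathcal V$.
	Thus
	\begin{align}\label{xiV}
		\xi\mathcal V\subset\mathcal V .
	\end{align}
	Since $LF=\xi U$, it follows from \eqref{dU} and \eqref{xiV} that
	\begin{align*}
		\zeta(LF)=\xi(\zeta U)+[\zeta,\xi]U\in\mathcal V
	\end{align*}
	for every $\zeta$.
	Hence $L\mathcal N\subset\mathcal N$.
	Similarly, for $H\in\mathcal N$ we have $\xi H\in\mathcal V$ and
	\begin{align*}
		\zeta(\xi H)=\xi(\zeta H)+[\zeta,\xi]H\in\mathcal V .
	\end{align*}
	Hence $\xi\mathcal N\subset\mathcal N$.
	Finally, differentiating $LH=\Delta H+\nabla\ell\cdot\nabla H$ along $\xi$ gives
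	\begin{align*}
		\Gamma(F,H)=\xi(LH)-L(\xi H)\in\mathcal N .
	\end{align*}
	Therefore $N_\theta$ is a finite-dimensional space that contains the constants and is closed under $\Gamma$ and $L_\theta$.
	Theorem~\ref{th_splitting} completes the proof.
\end{proof}

The inclusion $\xi\mathcal N\subset\mathcal N$ is a version of the classical fact that the relative nullity distribution of a submanifold is totally geodesic \cite{DT}.
The link with the Wasserstein geometry is \eqref{dU}, which says that the functions $L_\theta s_i$ are the $\theta$-derivatives of a single function.

Flat scores arise whenever one scalar estimator is exactly efficient, in either sense.

\begin{corollary}\label{cor_exact}
	In a doubly efficient model, suppose that a scalar estimator attains one of the bounds \eqref{CR} and \eqref{WCR} for every $\theta$.
	Then it attains both, and it equals $\sum_tT(x_t)$ for a polynomial $T$ of degree at most two.
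	If it is not constant, then every member of the model has a nontrivial independent normal factor.
\end{corollary}
\begin{proof}
	By Lemma~\ref{lem_equiv}(a), $r_F$ and $r_W$ differ by a constant.
	Each bound is attained exactly when its residual is constant, so both are attained.
	By \eqref{residual}, the estimator is $\sum_tT(x_t)$ for a fixed function $T$ that lies in every $V_\theta$.
	Since $\partial_jT=0$, the function $T$ is a flat score, and Theorem~\ref{th_main} applies.
\end{proof}

Double efficiency alone does not force normality.

\begin{proposition}\label{prop_example}
	There is a doubly efficient one-parameter model on $\R$ with $p(x;0)\propto\exp(-x^4)$.
\end{proposition}

The construction is given in the Appendix.
Its $d$-fold product is a non-normal doubly efficient model on $\R^d$ with $d$ parameters.

\section{Double efficiency in exponential families}\label{exponential}

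A model is an open part of a $k$-dimensional exponential family exactly when $V_\theta$ does not depend on $\theta$.
Likewise, we call it a transport family, following \cite{GJS}, when $\spn\{1,\Phi_1,\dots,\Phi_k\}$ does not depend on $\theta$.
For $k=1$, the latter are the e-geodesics of the Otto metric \cite{Ay,NM}, up to reparametrization.
Each class is infinite-dimensional.
The next theorem determines their intersection.
It also shows that exact attainment of one bound and asymptotic attainment of both already force exact attainment of both.

\begin{theorem}\label{th_exp}
	The following are equivalent.
	\begin{enumerate}
		\item[(i)] For some $n$, an $\R^k$-valued estimator with nonsingular $D$ attains both \eqref{CR} and \eqref{WCR} for every $\theta$.
		\item[(ii)] The model is a doubly efficient exponential family.
		\item[(iii)] The model is a doubly efficient transport family.
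		\item[(iv)] The model is an open part of a Jordan normal family \eqref{JN}, in the sense that $\theta\mapsto(\mu,\Sigma,\nu)$ is a local diffeomorphism.
	\end{enumerate}
	In this case, (i) holds for every $n$ with the sample mean of the sufficient statistics.
\end{theorem}
\begin{proof}
	Under (i), the residuals \eqref{residual} are constant.
	Fix $x_2,\dots,x_n$.
	Then $V_\theta$ and $\spn\{1,\Phi_1,\dots,\Phi_k\}$ both equal the span of $1$ and the components of $a(\cdot,x_2,\dots,x_n)$.
	This gives (ii), which is equivalent to (iii) by Lemma~\ref{lem_equiv}(b).

	Assume (ii), write $V=V_\theta$, and fix $\theta_0$.
	Every element of $V$ is a flat score, so $N_{\theta_0}=V$.
	By Theorem~\ref{th_main}, $p(\cdot;\theta_0)$ belongs to a Jordan normal family with space $V$.
	Integrating the scores along a path shows that $\ell(\cdot;\theta)-\ell(\cdot;\theta_0)\in V$.
	Since $p(\cdot;\theta)$ is integrable, it belongs to the same family.
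	That family has dimension $\dim V-1=k$, and $G_F$ is nonsingular, which gives (iv).

	Assume (iv).
	Theorem~\ref{th_splitting} and Lemma~\ref{lem_equiv}(c) show that the model is doubly efficient.
	Let $1,T_1,\dots,T_k$ be a basis of \eqref{JNspace}, and let $a=n^{-1}\sum_tT(x_t)$.
	This is a polynomial in normal variables, so \eqref{deriv} holds, and $D=\E_\theta[sT^\top]$ is nonsingular.
	Since $T-\E_\theta[T]$ is a linear function of $s$ and also of $\Phi$, both residuals are constant.
\end{proof}

The Jordan algebras of symmetric matrices are direct sums of algebras of real, complex and quaternionic Hermitian matrices and of spin factors; see \cite{Jensen} for the resulting normal models.
Thus Theorem~\ref{th_exp} gives an explicit list.
It includes the unrestricted, diagonal, spherical, intraclass and circulant covariance models.
A centered Gaussian graphical model is on the list only when its graph is a disjoint union of cliques.
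Indeed, if $i$--$j$ and $j$--$l$ are distinct edges, the square of the adjacency matrix of these two edges has a nonzero $(i,l)$ entry.

The conclusion extends to many curved exponential families, even if they have no flat directions.

\begin{corollary}\label{cor_curved}
	Let $p(x;\theta)=h(x)\exp(\eta(\theta)^\top T(x)-\psi(\theta))$ be doubly efficient, with $T$ smooth.
	If no nonzero polynomial of degree at most two vanishes on $\eta(\Theta)$, then the model is contained in a Jordan normal family.
\end{corollary}
\begin{proof}
	Let $V$ be the span of $1$ and the components of $T$, so that $V_\theta\subset V$.
	Fix $\theta_0$, and put $v=\eta(\theta)-\eta(\theta_0)$.
	Integrating \eqref{dU} along a path shows that
	\begin{align*}
		U(\cdot;\theta)-U(\cdot;\theta_0)=\sum_iv_iL_{\theta_0}T_i+\frac12\sum_{i,j}v_iv_j\Gamma(T_i,T_j)
	\end{align*}
	lies in $V$.
	Apply any linear functional that vanishes on $V$.
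	The result is a polynomial of degree at most two that vanishes on $\eta(\Theta)$, so all its coefficients are zero.
	Hence $L_{\theta_0}T_i$ and $\Gamma(T_i,T_j)$ lie in $V$.
	Now apply Theorem~\ref{th_splitting} to $p(\cdot;\theta_0)$, and note that $\ell(\cdot;\theta)-\ell(\cdot;\theta_0)\in V$.
\end{proof}

\section{Double efficiency in location-scale families with shape parameters}\label{location-scale}

Consider the models
\begin{align}\label{three}
	f(x-m;\tau),\qquad \frac{1}{\sigma^d}f\Big(\frac x\sigma;\tau\Big),\qquad f(\cdot;\tau)*{\rm N}(0,\varepsilon^2I),
\end{align}
where the location $m\in\R^d$, the scale $\sigma>0$ or the noise level $\varepsilon>0$ is unknown, and $\tau$ is an arbitrary finite-dimensional shape parameter.
We need only their infinitesimal properties.
We say that a model is invariant under
\begin{itemize}
	\item \emph{translations} if $b\cdot\nabla p\in\spn\{\partial_1p,\dots,\partial_kp\}$ for all $b\in\R^d$,
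	\item \emph{dilations} if $\nabla\cdot(px)\in\spn\{\partial_1p,\dots,\partial_kp\}$,
	\item \emph{Gaussian noise} if $\Delta p\in\spn\{\partial_1p,\dots,\partial_kp\}$ and $\int\|\nabla p\|\,{\rm d}x<\infty$,
\end{itemize}
at every $\theta$.
The three models in \eqref{three} have these three properties, respectively.

Without shape parameters, the Wasserstein estimator of a location is the sample mean \cite{NM}.
Double efficiency then implies normality by Gauss's characterization of the normal distribution \cite{Teicher}.
This argument fails once shape parameters are present.
For example, in the model $p\propto\exp(-(x-m)^4+\tau x)$, the centered observation is both the Fisher score for $\tau$ and the Wasserstein score for $m$.
The sample mean therefore attains both bounds exactly, although the model is not normal.
The next theorem shows that no finite number of shape parameters can achieve this for the whole parameter, even asymptotically.

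\begin{theorem}\label{th_location}
	Suppose that a model is invariant under translations, under dilations, or under Gaussian noise.
	It is doubly efficient if and only if
	\begin{align*}
		p(\cdot;\theta)={\rm N}(\mu(\theta),K(\theta)^{-1})
	\end{align*}
	for every $\theta$, and each tangent space $\spn\{(\partial_i\mu,\partial_iK):i=1,\dots,k\}$ is invariant under
	\begin{align}\label{lyapunov}
		(\dot\mu,\dot K)\mapsto(K\dot\mu,\ K\dot K+\dot KK).
	\end{align}
	If no member of the model is normal, then the set of $\theta$ at which it is doubly efficient is nowhere dense.
\end{theorem}
\begin{proof}
	In the three cases, let $F$ be $b^\top x$ with arbitrary $b$, $\|x\|^2/2$, and $\ell$, respectively.
	By assumption, $L_\theta F=\nabla\cdot(p\nabla F)/p$ is a linear combination of the $s_i$, and $\E_\theta\|\nabla F\|<\infty$.
	Hence \eqref{Wscore} and Lemma~\ref{lem_parts} give $F(\cdot;\theta)\in\spn\{1,\Phi_1,\dots,\Phi_k\}$.

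	Suppose that the model is doubly efficient on a dense set.
	Then $F\in\mathcal V$ by Lemma~\ref{lem_equiv}(b) and \eqref{closed}.
	Moreover, $\partial_jF$ equals $0$ in the first two cases and $s_j$ in the third.
	Thus $F$ is a flat score, and Theorem~\ref{th_main} applies.
	In the first two cases, the component $w$ in \eqref{JN} must be absent, because the elements of \eqref{JNspace} do not depend on it.
	In the third case, $\ell$ has degree at most two in $x$.
	In all cases, $p(\cdot;\theta)$ is normal for every $\theta$.
	Applying this to open balls in $\Theta$ proves the last assertion.

	It remains to examine normal models.
	Put $y=x-\mu$.
	Up to an additive constant, the score of the tangent vector $(\dot\mu,\dot K)$ is $y^\top K\dot\mu-\frac12y^\top\dot Ky$.
	Since $L_\theta=\Delta-(Ky)\cdot\nabla$,
	\begin{align*}
		-L_\theta\Big(y^\top K\dot\mu-\frac12y^\top\dot Ky\Big)
		=y^\top K(K\dot\mu)-\frac12y^\top(K\dot K+\dot KK)y+\operatorname{tr}\dot K .
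	\end{align*}
	Hence Lemma~\ref{lem_equiv}(c) is equivalent to invariance under \eqref{lyapunov}.
\end{proof}

For instance, in regular multivariate Student, skew-normal and normal mixture models with unknown location and no normal members, the two bounds cannot be attained together outside a nowhere dense set of parameters.
By Proposition~\ref{prop_necessary}, this applies to all estimators, and not only to the MLE and the Wasserstein estimator.

When both the location and the scale are unknown, condition \eqref{lyapunov} can be integrated.
Consider the manifold of tuples $(P_1,\dots,P_r)$ of orthogonal projections with fixed positive ranks and $\sum_iP_i=I$.
Each tangent vector has the form $\dot P_i=\Omega P_i-P_i\Omega$ for a unique skew-symmetric matrix $\Omega$ with $P_i\Omega P_i=0$ for all $i$.
We call a submanifold $\mathcal F$ \emph{split} if its tangent spaces are closed under the maps
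\begin{align*}
	\Omega\mapsto P_i\Omega P_j+P_j\Omega P_i,\qquad i<j .
\end{align*}

\begin{theorem}\label{th_spectral}
	A model that is invariant under both translations and dilations is doubly efficient if and only if all its members are normal and, near each point of a dense open subset of $\Theta$, it is a reparametrization of
	\begin{align}\label{spectral}
		{\rm N}\Big(\mu,\ \sum_{i=1}^r\sigma_i^2P_i\Big).
	\end{align}
	Here $(\mu,\sigma_1,\dots,\sigma_r)$ ranges over an open subset of $\R^{d+r}$ on which the $\sigma_i$ are positive and distinct, and $(P_1,\dots,P_r)$ ranges independently over a split submanifold $\mathcal F$.
\end{theorem}
\begin{proof}
	Suppose that the model is doubly efficient.
	By Theorem~\ref{th_location}, it is an immersed submanifold of the space of pairs $(\mu,K)$.
	Translation invariance says that its tangent spaces contain all vectors $(\dot\mu,0)$.
	Thus it is locally the product of an open set of means and a manifold $\mathcal K$ of precision matrices.
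	Dilation invariance gives the tangent vector $(\mu,-2K)$, and so $K\in T_K\mathcal K$.
	By \eqref{lyapunov}, all positive powers of $K$ lie in $T_K\mathcal K$.

	The number $r$ of distinct eigenvalues of $K$ is lower semicontinuous and bounded, so it is locally constant on a dense open set.
	There the multiplicities are locally constant too, and $K=\sum_i\kappa_iP_i$ with smooth eigenvalues $\kappa_i=\sigma_i^{-2}$ and smooth spectral projections $P_i$.
	Each $P_i$ is a linear combination of positive powers of $K$, so $P_i\in T_K\mathcal K$.
	In the coordinates $(\kappa,P)$ on the symmetric matrices with these multiplicities, $P_i$ is the vector field $\partial/\partial\kappa_i$.
	Hence $\mathcal K$ is locally the product of an open set of eigenvalues and a submanifold $\mathcal F$.

	For any such product, $T_K\mathcal K$ consists of the matrices
	\begin{align*}
		\dot K=\sum_i\dot\kappa_iP_i+\sum_{i\neq j}(\kappa_j-\kappa_i)P_i\Omega P_j,
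	\end{align*}
	where $\dot\kappa\in\R^r$ and $\Omega$ is tangent to $\mathcal F$.
	The map $\dot K\mapsto K\dot K+\dot KK$ multiplies the $(i,j)$ block by $\kappa_i+\kappa_j$.
	If $\mathcal F$ is split, this map preserves $T_K\mathcal K$.
	Conversely, at a given point of $\mathcal F$ we may choose $\kappa$ in its open set so that the sums $\kappa_i+\kappa_j$ with $i\leq j$ are distinct.
	An invariant subspace is then closed under the projection onto each pair of blocks $(i,j)$ and $(j,i)$, so $\mathcal F$ is split.

	This proves necessity.
	It also shows that a normal model of the stated form is doubly efficient on a dense set.
	By \eqref{closed} and Lemma~\ref{lem_equiv}(c), it is then doubly efficient everywhere.
\end{proof}

The whole manifold of projections is split.
Taking the ranks $(1,\dots,1,d-q)$ shows that probabilistic principal component analysis \cite{TB} with $q$ distinct spikes is doubly efficient.
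For $r=2$, every submanifold is split.
Thus the single-source model ${\rm N}(\mu,\sigma^2I+\rho\,v(\tau)v(\tau)^\top)$, with unknown $\mu$, $\sigma$, $\rho>0$ and $\tau$, is doubly efficient for any immersed family of unit vectors $v(\tau)$.
In these curved models, the likelihood equation and the Wasserstein estimating equation have the same roots for every sample.

The assumption that the density is smooth and positive on all of $\R^d$ cannot simply be dropped.
On the half-line, the model $p\propto x^{c}\exp(-\theta x^2)$ with fixed $c>0$ is both a scale family and an exponential family, and its Fisher and Wasserstein scores are both affine in $x^2$.
Two problems are left open: the classification of the densities on general domains, and that of doubly efficient models without flat directions, such as the one in Proposition~\ref{prop_example}.

\appendix
\section{Proof of Proposition~\ref{prop_example}}

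By Lemma~\ref{lem_equiv}, we need a curve of densities whose score is always an eigenfunction of $L_\theta$.
We obtain it from an ordinary differential equation in the Banach space $C_b(\R)$ of bounded continuous functions.

For $f\in C_b(\R)$, let $p_f\propto\exp(-x^4+f(x))$, and write $\E_f$ for the expectation under $p_f$.
For $h\in C_b(\R)$, let $R_fh$ be the function with $\E_f[R_fh]=0$ and
\begin{align}\label{resolvent}
	(R_fh)'(x)=\frac{1}{p_f(x)}\int_x^\infty(h-\E_fh)\,p_f\,{\rm d}y
	=-\frac{1}{p_f(x)}\int_{-\infty}^x(h-\E_fh)\,p_f\,{\rm d}y .
\end{align}
Using the first expression for $x\geq0$ and the second for $x<0$, we get
\begin{align*}
	|(R_fh)'(x)|\leq Ce^{2\|f\|_\infty}\|h\|_\infty(1+|x|)^{-3}.
\end{align*}
By the Arzel\`a--Ascoli theorem on $[-\infty,\infty]$, the operator $R_f$ is compact on $C_b(\R)$.
It depends smoothly on $f$, because it is composed of fixed bounded operators, multiplication by $e^{\pm f}$, and the functional $\E_f$.
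Integration by parts gives $\E_f[h_1R_fh_2]=\E_f[(R_fh_1)'(R_fh_2)']$.
Hence $R_f$ is symmetric and nonnegative for the inner product of $L^2(p_f)$.

Take a nonconstant $h\in C_b(\R)$ of unit norm in $L^2(p_0)$.
By symmetry, the sequence $\|R_0^nh\|_2$ is log-convex, and so
\begin{align*}
	\|R_0^nh\|_\infty\geq\|R_0^nh\|_2\geq\|R_0h\|_2^n>0 .
\end{align*}
Thus $R_0$ has positive spectral radius, and it has an eigenvalue $\rho>0$.
Any two eigenfunctions $\phi_1,\phi_2$ for $\rho$ solve $(p_0\phi')'=-p_0\phi/\rho$.
Their Wronskian $p_0(\phi_1\phi_2'-\phi_2\phi_1')$ is constant and tends to zero at infinity, so they are proportional.
Symmetry excludes generalized eigenvectors, so $\rho$ is algebraically simple.
By the implicit function theorem, there are smooth maps $f\mapsto\rho(f)>0$ and $f\mapsto\phi(f)\in C_b(\R)\setminus\{0\}$ near $f=0$ with
\begin{align*}
	R_f\phi(f)=\rho(f)\phi(f).
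\end{align*}
In particular, $\E_f[\phi(f)]=0$.

For small $|\theta|$, solve ${\rm d}f_\theta/{\rm d}\theta=\phi(f_\theta)$ with $f_0=0$ in $C_b(\R)$, and put $p(x;\theta)=p_{f_\theta}(x)$.
Suppose that $\theta\mapsto f_\theta$ is smooth with values in $C^j([-A,A])$, which is true for $j=0$ and every $A>0$.
Then so is its derivative $\phi(f_\theta)$, and \eqref{resolvent} shows that $\phi(f_\theta)$ is smooth with values in $C^{j+1}([-A,A])$.
Integrating in $\theta$ gives the same for $f_\theta$.
By induction, $p(x;\theta)$ is smooth in $(x,\theta)$.

The Fisher score of this model is the bounded nonzero function $s=\phi(f_\theta)$.
By \eqref{resolvent}, its Wasserstein score is $\Phi=R_{f_\theta}s=\rho(f_\theta)s$, which has a bounded derivative.
Hence the model is regular and doubly efficient. \qed

\begin{thebibliography}{99}

\bibitem{AM1}
S.~Amari and T.~Matsuda.
Wasserstein statistics in one-dimensional location scale models.
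\emph{Annals of the Institute of Statistical Mathematics}, 74:33--47, 2022.

\bibitem{AM2}
S.~Amari and T.~Matsuda.
Information geometry of Wasserstein statistics on shapes and affine deformations.
\emph{Information Geometry}, 7, 2024. arXiv:2307.12508.

\bibitem{AN}
S.~Amari and H.~Nagaoka.
\emph{Methods of Information Geometry}.
American Mathematical Society, 2000.

\bibitem{Ay}
N.~Ay.
Information geometry of the Otto metric.
\emph{Information Geometry}, 2024. doi:10.1007/s41884-024-00149-w.

\bibitem{BJ}
T.~Br\"ocker and K.~J\"anich.
\emph{Introduction to Differential Topology}.
Cambridge University Press, 1982.

\bibitem{DT}
M.~Dajczer and R.~Tojeiro.
\emph{Submanifold Theory: Beyond an Introduction}.
Springer, 2019.

\bibitem{Efron}
B.~Efron.
Defining the curvature of a statistical problem (with applications to second order efficiency).
\emph{Annals of Statistics}, 3:1189--1242, 1975.

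\bibitem{GJS}
N.~Garc\'ia Trillos, A.~Q. Jaffe and B.~Sen.
Wasserstein--Cram\'er--Rao theory of unbiased estimation.
arXiv:2511.07414, 2025.

\bibitem{JYGS}
A.~Q. Jaffe, C.~Yang, N.~Garc\'ia Trillos and B.~Sen.
Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry.
arXiv:2610.35858, 2026.

\bibitem{Jensen}
S.~T. Jensen.
Covariance hypotheses which are linear in both the covariance and the inverse covariance.
\emph{Annals of Statistics}, 16:302--322, 1988.

\bibitem{KY}
J.~L. Kaplan and J.~A. Yorke.
Nonassociative, real algebras and quadratic differential equations.
\emph{Nonlinear Analysis}, 3:49--51, 1979.

\bibitem{LZ}
W.~Li and J.~Zhao.
Wasserstein information matrix.
\emph{Information Geometry}, 6:203--255, 2023.

\bibitem{MR}
R.~A.~E. Mendes and M.~Radeschi.
Singular Riemannian foliations and their quadratic basic polynomials.
\emph{Transformation Groups}, 25:251--277, 2020.

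\bibitem{NM}
H.~Nishimori and T.~Matsuda.
On the attainment of the Wasserstein--Cramer--Rao lower bound.
arXiv:2506.12732, 2025.

\bibitem{Ocone}
D.~Ocone.
Finite dimensional estimation algebras in nonlinear filtering.
In M.~Hazewinkel and J.~C. Willems, editors, \emph{Stochastic Systems: The Mathematics of Filtering and Identification and Applications}. Reidel, 1981.

\bibitem{Seely}
J.~Seely.
Quadratic subspaces and completeness.
\emph{Annals of Mathematical Statistics}, 42:710--721, 1971.

\bibitem{Teicher}
H.~Teicher.
Maximum likelihood characterization of distributions.
\emph{Annals of Mathematical Statistics}, 32:1214--1222, 1961.

\bibitem{TB}
M.~E. Tipping and C.~M. Bishop.
Probabilistic principal component analysis.
\emph{Journal of the Royal Statistical Society B}, 61:611--622, 1999.

\bibitem{vV}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

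\bibitem{Wang}
Q.-M. Wang.
Isoparametric functions on Riemannian manifolds. I.
\emph{Mathematische Annalen}, 277:639--646, 1987.

\bibitem{Wijsman}
R.~A. Wijsman.
On the attainment of the Cram\'er--Rao lower bound.
\emph{Annals of Statistics}, 1:538--542, 1973.

\end{thebibliography}

\end{document}
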